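\documentclass[10pt,a4paper,twoside]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{When Are Rank Tests Based on a Characterization Free of the Parameter?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goodness of fit tests based on a characterization can have a null distribution that is free of the unknown parameter. We determine when this happens. Let the observations be ranked among the values of a statistic $g$, as in the tests of Obradovi\'c, Jovanovi\'c and Milo\v sevi\'c for Pareto distribution. For a smooth family on a fixed interval, and a regular $g$ that depends locally on at least two arguments, we prove that three properties are equivalent: the ranks are parameter-free for every sample size; the large deviation rates of all weighted integral statistics are parameter-free; $g$ commutes with the quantile maps of the family. An analytic family admitting such a $g$ has at most three parameters, and gamma, inverse Gaussian and Lomax families with unknown shape and scale admit none. For an arbitrary equidistribution characterization of a family of equivalent laws containing no segment, we show that the labelled ranks are parameter-free only if the family is an orbit of a transformation group. The results concern whole classes of rank tests and do not exclude that an isolated statistic is parameter-free.
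\end{abstract}

{\small \textbf{keywords:} characterization, goodness of fit test, U-statistics, large deviations, ancillarity, transformation family

\textbf{MSC(2020):} 62G10, 62E10, 60F10, 62G20}

\section{Introduction}

Linnik \cite{Linnik} proposed to test a composite hypothesis by finding two statistics that are identically distributed exactly when the hypothesis is true. Goodness of fit then becomes a problem of homogeneity, and no parameter has to be estimated. The many tests obtained in this way are surveyed in \cite{Survey}.

A model example is due to Obradovi\'c, Jovanovi\'c and Milo\v sevi\'c \cite{OJM}. They deduced from the theorem of Puri and Rubin \cite{PuriRubin} that, among absolutely continuous laws, $\max\{X/Y,Y/X\}\overset{d}{=}X$ characterizes Pareto distribution. Their two statistics depend only on the ranks of the observations among the pairwise ratios. They name freedom from the shape parameter as the main advantage of the tests. It gives one table of critical values, and one large deviation function for Bahadur efficiency, for the whole family.

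In that example the shape is removed by the power transformations, which commute with the ratio. Such a group also removes the parameter from tests with equivariant estimators, see \cite{Matsui}. The method would be most useful for families without a transitive group, such as gamma or generalized Pareto. The existing characterization tests for gamma and inverse Gaussian families, for instance, are calibrated by bootstrap \cite{Betsch,Allison}. So it is natural to ask whether a well chosen characterization can remove a parameter that no group removes.

The structure of statistics that are distribution-free over large nonparametric classes was found in \cite{Birnbaum,Bell}. Criteria for a parametric model to be invariant under a group are given in \cite{Lindley,Brillinger}. We know of no result that derives invariance from the null distribution of tests based on a characterization. The difficulty is that the ranks are only counts, and do not record which observations produced which value. A function of several variables can be recovered from the law of its labelled values \cite{Vershik,BCL}, but recovery from counts is much less understood. For edge counts of random graphs it is a question of S\'os, see \cite{CKP}.

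In this paper we answer the question in the negative, for the class of rank tests as a whole. In section 2 we state the main theorem, for smooth families on a fixed interval and statistics satisfying two regularity conditions. It says that freedom from the parameter, even only at the level of large deviations, is equivalent to invariance. We prove it in section 3. In section 4 we show which analytic families can occur. In section 5 we drop all smoothness and obtain a transformation group under the stronger assumption that the labelled ranks are parameter-free.

\section{The Test Statistics and the Main Theorem}

Let $J$ be an open interval, let $\Theta\subset\mathbb R^k$ be open and connected, and let $\mathcal P=\{F_\theta,\ \theta\in\Theta\}$ be a family of distributions on $J$. We call it \emph{smooth} if $F_\theta(x)$ is of class $C^\infty$ on $\Theta\times J$ and the densities $f_\theta$ are positive on $J$. Its \emph{quantile maps} are the increasing bijections $h=F_\eta^{-1}\circ F_\theta$ of $J$, where $\theta,\eta\in\Theta$.

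Let $g$ be a locally Lipschitz real function on $J^m$ with values in the closure of $J$. For a sample $X_1,\ldots,X_n$ with empirical distribution function $F_n$ and order statistics $X_{j:n}$, put
\begin{equation*}
M_n(t)=\frac{(n-m)!}{n!}\sum {\rm I}\{g(X_{i_1},\ldots,X_{i_m})\le t\},
\end{equation*}
where the sum is over all $m$-tuples of distinct indices. The \emph{rank vector} $R_n$ has coordinates $R_{n,j}=M_n(X_{j:n})$, $1\le j\le n$. For a continuous function $K$ on $[0,1]$, the \emph{weighted integral statistic} is
\begin{equation}\label{TK}
T_n(K)=\int K(F_n(t))\,dM_n(t)=\sum_{j=0}^nK(j/n)(R_{n,j+1}-R_{n,j}),
\end{equation}
where $R_{n,0}=0$ and $R_{n,n+1}=1$. The second equality holds when no value of $g$ equals an observation, which is almost sure under (A1) below.

For $K(p)=1-p$ we get, up to an additive constant, the statistic $\int(M_n-F_n)dF_n$ of \cite{OJM}. The Kolmogorov type statistic $\sup|M_n-F_n|$ is also a function of $R_n$.

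We use two regularity conditions. Lebesgue measure is denoted by $|\cdot|$.

\medskip
\noindent\textbf{(A1)} There are an integer $d\ge2$ and an open set $\Omega\subset J^m$ of full measure such that, near each point of $\Omega$, $g$ is a $C^\infty$ function of only $d$ of its arguments, with non-zero partial derivative in each of them. Under every $F_\theta$, the variable $g(X_1,\ldots,X_m)$ has a continuous positive density on $J$.
\medskip

We call these $d$ arguments \emph{essential} at the given point. The requirement on the density is automatic when $g(X_1,\ldots,X_m)$ is distributed as $X_1$ or as an order statistic. By (A1), $g(\Omega)$ is an open subset of $J$ of full measure.

A \emph{section} of $g$ under $F$ is a random variable $S$ obtained by fixing some arguments of $g$ (possibly none or all) and replacing the others by independent variables with distribution $F$. A point $(z_0,z_1,\ldots,z_d)\in J^{d+1}$ with distinct coordinates is \emph{ordinary} for $F$ if there are a constant $C$ and disjoint neighbourhoods $O_0$ of $z_0$ and $O$ of $\{z_1,\ldots,z_d\}$ such that $P\{S\in A\}\le C|A|$ for all sections $S$ and Borel sets $A$ of the following kinds:
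\begin{itemize}
\item[(a)] at most $d-1$ arguments are fixed, all in $O$, and $A\subset O$;
\item[(b)] at most $d$ arguments are fixed, all in $O$, and $A\subset O_0$;
\item[(c)] one argument is fixed in $O_0$, at most $d-1$ others are fixed, all in $O$, and $A\subset O$.
\end{itemize}
For a constant section the bound only says that its value lies outside the neighbourhood in question.

\medskip
\noindent\textbf{(A2)} There is a null set $Z\subset J^{d+1}$ outside which every point is ordinary for every $F_\theta$.
\medskip

No uniformity in $\theta$ is required of the constants or the neighbourhoods. The next lemma gives a simple sufficient condition.

\begin{lemma}\label{check}
Suppose that, after an increasing diffeomorphic change of variable, every $f_\theta$ is bounded and $g$ agrees at each point with one of finitely many $C^1$ functions $\gamma$ on $J^m$. Suppose that each $\gamma$ depends on exactly $d$ arguments, and that its partial derivatives in them are bounded away from zero. Then (A2) holds.
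\end{lemma}

\noindent\textbf{Proof.} The change of variable does not affect (A2), and it is enough to bound the sections of each $\gamma$. If one of its $d$ arguments is random, we get the bound by conditioning on all the others. Otherwise the fixed arguments are exactly those of $\gamma$, which cannot happen in (a). The section is then a constant close to $\gamma(z_{j_1},\ldots,z_{j_d})$, where no index is zero in (b) and exactly one is zero in (c). Let $Z$ be the set where two coordinates coincide, or such a value equals $z_0$ in case (b), or equals one of $z_1,\ldots,z_d$ in case (c). For given $z_1,\ldots,z_d$ this allows finitely many $z_0$, so $Z$ is null. $\hfill\Box$
\medskip

On the logarithmic scale the lemma covers the Pareto characterization of \cite{OJM}. It also covers $|x-y|$, $x+y/2$ and spacings of order statistics for the exponential family, $(x+y)/\sqrt2$ for the centered normal family, and $(x+y)/2$ for the Cauchy family.

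We shall see in section 3 that $T_n(K)$ satisfies the large deviation principle under each $F_\theta$. Its rate function is the quantity from which Bahadur exact slopes are calculated, see \cite{NikitinBook}.

\begin{theorem}\label{main}
Let $\mathcal P$ be a smooth family and let $g$ satisfy (A1) and (A2). The following statements are equivalent.
\begin{itemize}
\item[(i)] For every $n\ge m$, the distribution of $R_n$ does not depend on $\theta$.
\item[(ii)] For every continuous $K$, the large deviation rate function of $T_n(K)$ does not depend on $\theta$.
\item[(iii)] Every quantile map $h$ satisfies
\begin{equation*}
g(h(x_1),\ldots,h(x_m))=h(g(x_1,\ldots,x_m))
\end{equation*}
whenever $g(x_1,\ldots,x_m)\in J$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{generic}
Under the same assumptions, suppose that (iii) fails. Then there are $\theta,\eta\in\Theta$ such that, for every sufficiently large $n$, the statistic $T_n(K)$ has different distributions under $F_\theta$ and $F_\eta$, unless $(K(0),K(1/n),\ldots,K(1))$ is a zero of a certain non-zero polynomial.
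\end{corollary}

So either every rank test is exactly parameter-free, or for large $n$ almost no weighted integral test is.

The theorem does not use a distributional identity. It therefore applies also to a characterization $g_1\overset{d}{=}g_2$ with two non-trivial sides. The usual integral and Kolmogorov type statistics \cite{Survey} are then functions of the pattern in which the observations, the values of $g_1$ and the values of $g_2$ interlace. If this pattern is parameter-free, then (iii) holds for each side that satisfies our conditions.

\section{Large Deviations}

\subsection{The rate function}

Fix $F\in\mathcal P$ and pass to the uniform scale by putting
\begin{equation*}
G(u)=F\big(g(F^{-1}(u_1),\ldots,F^{-1}(u_m))\big),\qquad u\in(0,1)^m,
\end{equation*}
and $G=0$ on the boundary of the cube. Let $\lambda$ be the uniform law on $[0,1]$, and let $\rho$ be the density of $G$ under $\lambda^m$. It is continuous and positive on $(0,1)$.

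For a law $Q$ on $[0,1]$ we write $Q(t)$ for its distribution function, $q$ for its density, and $M_Q$ for the law of $G$ under $Q^m$. Put
\begin{equation*}
H(Q)=\int_0^1q\ln q\,dt,\qquad \Phi_K(Q)=\int K(Q(t))\,dM_Q(t),
\end{equation*}
with $H(Q)=\infty$ if $Q$ has no density.

\begin{lemma}\label{ldp}
Under $F$, the statistic $T_n(K)$ satisfies the large deviation principle with rate function $\mathcal I_K(t)=\inf\{H(Q):\Phi_K(Q)=t\}$. The only zero of $\mathcal I_K$ is $\int K\rho\,dt$, and
\begin{equation}\label{var}
\Lambda(K):=\inf_t\,(t+\mathcal I_K(t))=\min_Q\,\big(H(Q)+\Phi_K(Q)\big).
\end{equation}
\end{lemma}

\noindent\textbf{Proof.} We have $T_n(K)=\Phi_K(Q_n)+O(1/n)$ uniformly, where $Q_n$ is the empirical law of $F(X_1),\ldots,F(X_n)$. The functional $\Phi_K$ is bounded. It is weakly continuous at every absolutely continuous $Q$, because distribution functions converging to $Q(t)$ converge uniformly, and $K(Q(G(u)))$ is continuous in the open cube. We apply Sanov's theorem and the contraction principle, which needs continuity only at points of finite rate (\cite{DZ}, Theorem 6.2.10, and Theorem 4.2.1 with the remarks following it). The remaining statements hold because $H$ has compact level sets and vanishes only at $\lambda$. $\hfill\Box$
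\medskip

The next lemma shows that a small change of $\lambda$ cannot remove much of the mass of $G$ from any set, however short. Here we use $d\ge2$.

\begin{lemma}\label{lower}
There is a function $\rho_*\le\rho$, positive on $F(g(\Omega))$ and equal to $\rho$ almost everywhere, with the following property. For every $v\in(0,1)$ and $\delta>0$ there is $\delta'>0$ such that
\begin{equation}\label{low}
\int_{\{G\in A\}}\prod_{i=1}^m\min\{q(u_i),1\}\,du\ge(\rho_*(v)-\delta)|A|
\end{equation}
for all densities $q$ with $\|q-1\|_1<\delta'$ and all Borel sets $A\subset(v-\delta',v+\delta')$.
\end{lemma}

\noindent\textbf{Proof.} Let $\Omega'$ be the image of $\Omega$ on the uniform scale. Take non-negative continuous functions $\chi_r$, compactly supported in $\Omega'$, that increase to its indicator. For each $i$, near any point of $\Omega'$ we can use $G$ as a coordinate in place of an essential argument other than $u_i$. By a partition of unity, the image of $\chi_r\,du$ under $G$ has a continuous density $\rho_r$, positive on $G(\{\chi_r>0\})$. Likewise, its image under each pair $(u_i,G)$ has a density bounded by some $C_r$.

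Put $\rho_*=\sup_r\rho_r$. By monotone convergence $\rho_*=\rho$ almost everywhere, and by continuity $\rho_r\le\rho$ everywhere. The product in \eqref{low} is at least $\chi_r(u)\big(1-\sum_i|q(u_i)-1|\big)$. Hence the integral is at least
\begin{equation*}
\int_A\rho_r\,dt-mC_r\|q-1\|_1|A|.
\end{equation*}
It remains to choose first $r$ and then $\delta'$. $\hfill\Box$

\subsection{Extremal distributions}

We now show that the rate functions detect the graph of $G$. We choose a weight that forces the minimizer in \eqref{var} to have $d$ narrow clusters. Together they produce an excess of values of $G$ at one further point, and the position of this excess can be read from $\Lambda$.

\begin{lemma}\label{key}
Let $F,\wt F\in\mathcal P$ have the same rate function $\mathcal I_K$ for every continuous $K$, and let $h=\wt F^{-1}\circ F$. Let $x\in\Omega$, with the arguments numbered so that the first $d$ are essential. Put
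\begin{equation*}
w=F(g(x)),\qquad z_0=h(g(x)),\qquad z_j=h(x_j),\quad 1\le j\le d.
\end{equation*}
If $\rho_*(w)=\rho(w)$ and $x_j,z_j\in g(\Omega)$ for $1\le j\le d$, then $(z_0,\ldots,z_d)$ is not ordinary for $\wt F$.
\end{lemma}

\noindent\textbf{Proof.} Objects defined from $\wt F$ carry a tilde. By lemma \ref{ldp}, $\wt\Lambda=\Lambda$ and $\wt\rho=\rho$. Suppose that the point is ordinary, and put $p_j=F(x_j)$, $1\le j\le d$. Then $w,p_1,\ldots,p_d$ are distinct. The bounds (a)--(c) hold for the sections of $\wt G$ under $\lambda$, on neighbourhoods $O_0$ of $w$ and $O$ of $\{p_1,\ldots,p_d\}$.

For small $\eps>0$ put $\beta=\eps^{1/2-d}$. Let $K$ be continuous, with $0\le K\le\beta$, equal to $\beta$ on each $[p_j-\eps,p_j+\eps]$, and zero outside the intervals $(p_j-2\eps,p_j+2\eps)$. All estimates below are for $\eps\to0$ and are uniform over the minimizers.

\medskip
\noindent\emph{Step 1. The minimum is small.}
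Let $Q^\circ$ have the piecewise linear distribution function through $(0,0)$, $(1,1)$ and the points $(p_j-\eps^d,p_j-2\eps)$, $(p_j+\eps^d,p_j+2\eps)$. Then $H(Q^\circ)=O(\eps\ln(1/\eps))$, and $K(Q^\circ(t))$ vanishes outside $B^\circ=\bigcup_j[p_j-\eps^d,p_j+\eps^d]$. Also $Q^\circ\le\lambda+\nu^\circ$, where $\nu^\circ$ is the restriction of $Q^\circ$ to $B^\circ$ and has mass $4d\eps$.

To bound $\wt M_{Q^\circ}(B^\circ)$, expand $(\lambda+\nu^\circ)^m$. The terms with at most $d-1$ factors $\nu^\circ$ contribute $O(|B^\circ|)=O(\eps^d)$ by (a). The other terms have total mass $O(\eps^d)$. Thus $\wt\Phi_K(Q^\circ)=O(\beta\eps^d)$, and
\begin{equation}\label{small}
\Lambda(K)=\wt\Lambda(K)=O(\eps^{1/2}).
\end{equation}

\noindent\emph{Step 2. The shape of a minimizer.}
This step applies to both $G$ and $\wt G$, and we write it for $G$. Let $Q$ be a minimizer in \eqref{var}. Both $H(Q)$ and $\Phi_K(Q)$ are non-negative, hence $O(\eps^{1/2})$ by \eqref{small}. By Pinsker's inequality $\|q-1\|_1\to0$, and so $\sup_t|Q(t)-t|\to0$. Put
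\begin{gather*}
\kappa(t)=K(Q(t)),\qquad B_j=\{t:|Q(t)-p_j|\le\eps\},\\
W=\bigcup_j\{t:|Q(t)-p_j|<2\eps\}.
\end{gather*}
The function $\kappa$ vanishes outside $W$, and $W$ shrinks to $\{p_1,\ldots,p_d\}$. Since $x_j\in g(\Omega)$ (for $\wt G$, since $z_j\in g(\Omega)$), lemma \ref{lower} gives $M_Q\ge c\lambda$ on $W$ with a constant $c>0$. Therefore $c\int\kappa\,dt\le\Phi_K(Q)$. As $\kappa=\beta$ on the interval $B_j$, we get
\begin{equation}\label{cluster}
\int_0^1\kappa\,dt=O(\eps^{1/2}),\qquad |B_j|=O(\eps^d),\qquad Q(B_j)=2\eps.
\end{equation}

The complement of $W$ consists of intervals $\Delta_0,\ldots,\Delta_d$, whose $Q$-masses are bounded away from zero. Define the bounded non-negative function
\begin{equation*}
V(y)=\sum_{i=1}^m\int\kappa\big(G(u_1,\ldots,u_{i-1},y,u_{i+1},\ldots,u_m)\big)\prod_{l\ne i}dQ(u_l).
\end{equation*}
Let $Q^*$ agree with $Q$ on $W$ and have density $q^*=a_ie^{-V}$ on $\Delta_i$, where $a_i$ is chosen so that $Q^*(\Delta_i)=Q(\Delta_i)$. Put $Q_s=(1-s)Q+sQ^*$, $0\le s\le1$. Its distribution function equals $Q(t)$ on $W$ and has the same range as $Q(t)$ on each $\Delta_i$. So $K(Q_s(t))=\kappa(t)$, and $\Phi_K(Q_s)=\int\kappa(G)\,dQ_s^m$ has derivative $\int V\,d(Q^*-Q)$ at $s=0$. From the minimality of $Q$ and the convexity of $H$,
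\begin{equation*}
0\le H(Q^*)-H(Q)+\int V\,d(Q^*-Q)=-\int q\ln\frac{q}{q^*}\,dt.
\end{equation*}
Hence $Q=Q^*$, that is,
\begin{equation}\label{EL}
q=a_ie^{-V}\quad\mbox{on }\Delta_i.
\end{equation}

It follows that
\begin{equation*}
Q(\Delta_i)\ln a_i=\int_{\Delta_i}q\ln q\,dt+\int_{\Delta_i}V\,dQ.
\end{equation*}
Since $q\ln q-q+1\ge0$, the first integral is at most $H(Q)+\|q-1\|_1$ in absolute value. The second lies between $0$ and $m\Phi_K(Q)$. So $a_i\to1$, and
\begin{equation}\label{upper}
Q\le(1+o(1))\lambda+\nu,
\end{equation}
where $\nu$ is the restriction of $Q$ to $W$ and has mass $4d\eps$.

\medskip
\noindent\emph{Step 3. For $G$ there is an excess near $w$.}
Let $Q$ be a minimizer for $G$. Take a fixed box $N_1\times\cdots\times N_m$ around $(F(x_1),\ldots,F(x_m))$ on which $G$ is a Lipschitz function of the first $d$ arguments. For small $\eps$ it contains
\begin{equation*}
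E=B_1\times\cdots\times B_d\times N_{d+1}\times\cdots\times N_m.
\end{equation*}
By \eqref{cluster} there are constants $c_1,C_1>0$ such that $Q^m(E)\ge c_1\eps^d$, and $G(E)$ lies in a closed interval $A$ of length $\ell=C_1\eps^d$. This interval shrinks to $w$. Also $\lambda^m(E)=O(\eps^{d^2})=o(\ell)$. By lemma \ref{lower} and $\rho_*(w)=\rho(w)$,
\begin{align*}
M_Q(A)&\ge Q^m(E)+\int_{\{G\in A\}}\prod_i\min\{q(u_i),1\}\,du-\lambda^m(E)\\
&\ge\big(\rho(w)+c_1/C_1-o(1)\big)\ell.
\end{align*}

The interval $A$ does not meet $W$. By \eqref{upper}, its image $D$ under $t\mapsto Q(t)$ has length at most $(1+o(1))\ell$. Choose a continuous $K_0$, with $0\le K_0\le1$, that equals $1$ on $D$ and vanishes outside an interval $D'$ of length $(1+o(1))\ell$. Then $D'$ shrinks to $w$, and
\begin{equation}\label{excess}
\Phi_{K_0}(Q)\ge\big(\rho(w)+c_1/C_1-o(1)\big)\ell.
\end{equation}

\noindent\emph{Step 4. For $\wt G$ there is no excess.}
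Let $\wt Q$ be any minimizer of $H+\wt\Phi_K$. For $y\in O_0$, insert \eqref{upper} in the definition of $\wt V(y)$ and expand the product. By (c) and \eqref{cluster}, the terms with at most $d-1$ factors $\wt\nu$ contribute $O(\int\wt\kappa\,dt)=O(\eps^{1/2})$. The other terms contribute $O(\beta\eps^d)=O(\eps^{1/2})$. So \eqref{EL} shows that $\wt q\to1$ uniformly on $O_0$.

The interval $A'=\{t:\wt Q(t)\in D'\}$ shrinks to $w$, and therefore has length $(1+o(1))\ell$. Now expand $\wt M_{\wt Q}(A')$ in the same way. The term without $\wt\nu$ gives $(1+o(1))\int_{A'}\rho\,dt$. The terms with between $1$ and $d$ factors $\wt\nu$ give $O(\eps\ell)$ by (b). The remaining terms have mass $O(\eps^{d+1})$. Hence
\begin{equation}\label{noexcess}
\wt\Phi_{K_0}(\wt Q)\le\wt M_{\wt Q}(A')\le(\rho(w)+o(1))\ell.
\end{equation}

\noindent\emph{Step 5. Contradiction.}
By \eqref{excess} and \eqref{noexcess} we can fix $\eps$ so that $\wt\Phi_{K_0}(\wt Q)<\Phi_{K_0}(Q)$ for every minimizer $\wt Q$ of $H+\wt\Phi_K$. For $s>0$ let $P_s$ minimize $H+\wt\Phi_{K-sK_0}$. Then
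\begin{align*}
\wt\Lambda(K)-s\wt\Phi_{K_0}(P_s)&\le H(P_s)+\wt\Phi_K(P_s)-s\wt\Phi_{K_0}(P_s)\\
&=\Lambda(K-sK_0)\le\Lambda(K)-s\Phi_{K_0}(Q).
\end{align*}
Thus $\wt\Phi_{K_0}(P_s)\ge\Phi_{K_0}(Q)$ and $H(P_s)+\wt\Phi_K(P_s)\le\wt\Lambda(K)+s$. The laws $P_s$, $s\le1$, lie in a level set of $H$, on which $\wt\Phi_K$ and $\wt\Phi_{K_0}$ are continuous. A weak limit point as $s\to0$ is therefore a minimizer $\wt Q$ of $H+\wt\Phi_K$ with $\wt\Phi_{K_0}(\wt Q)\ge\Phi_{K_0}(Q)$. This contradicts the choice of $\eps$. $\hfill\Box$

\subsection{Proof of the main theorem}

\noindent\textbf{Proof of theorem \ref{main}.} Assume (iii). If the $X_i$ have distribution $F_\theta$ and $h=F_\eta^{-1}\circ F_\theta$, then the $h(X_i)$ have distribution $F_\eta$ and almost surely the same rank vector. This gives (i). By \eqref{TK}, (i) implies (ii).

Assume (ii). Fix $\theta\in\Theta$ and $e\in\mathbb R^k$, and put
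\begin{equation}\label{xi}
h_s=F_{\theta+se}^{-1}\circ F_\theta,\qquad
\xi(x)=\xi_{\theta,e}(x)=\frac{\partial h_s(x)}{\partial s}\Big|_{s=0}=-\frac{e\cdot\nabla_\theta F_\theta(x)}{f_\theta(x)}.
\end{equation}
Consider a box in $\Omega$ on which, after renumbering, $g=\varphi(x_1,\ldots,x_d)$. Denote the partial derivatives of $\varphi$ by subscripts. We claim that
\begin{equation}\label{inf}
\xi(\varphi(x))=\sum_{j=1}^d\varphi_j(x)\,\xi(x_j).
\end{equation}
The difference of the two sides is the Jacobian at $s=0$ of the map
\begin{equation*}
(s,x_1,\ldots,x_d)\mapsto z=\big(h_s(\varphi(x)),h_s(x_1),\ldots,h_s(x_d)\big).
\end{equation*}
If it is non-zero somewhere, the map is a diffeomorphism on some open set. For almost every $(s,x)$ in that set we have $z\notin Z$, the points $x_j,z_j$, $1\le j\le d$, belong to $g(\Omega)$, and $\rho_*=\rho$ at $F_\theta(\varphi(x))$. Such a point contradicts lemma \ref{key} with $F=F_\theta$ and $\wt F=F_{\theta+se}$. This proves \eqref{inf}.

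Let $G_\theta$ be the function $G$ defined from $F_\theta$. It is continuous in $(\theta,u)\in\Theta\times(0,1)^m$, and locally Lipschitz on the open set where $0<G_\theta(u)<1$. If the point with coordinates $x_i=F_\theta^{-1}(u_i)$ lies in $\Omega$, then by \eqref{inf}
\begin{equation*}
e\cdot\nabla_\theta G_\theta(u)=f_\theta(g(x))\Big(\sum_{i=1}^m\frac{\partial g}{\partial x_i}(x)\,\xi(x_i)-\xi(g(x))\Big)=0.
\end{equation*}
This holds for almost every $(\theta,u)$, so on that open set $G_\theta(u)$ is locally independent of $\theta$. If $0<G_\theta(u)<1$, the set $\{\eta:G_\eta(u)=G_\theta(u)\}$ is thus both open and closed, and so it equals $\Theta$. This is (iii). $\hfill\Box$

\medskip
\noindent\textbf{Proof of corollary \ref{generic}.} By the theorem, some rate function differs for two values $\theta$ and $\eta$. A rate function is determined by any subsequence of sample sizes, so the laws of $R_n$ under $F_\theta$ and $F_\eta$ differ for all large $n$. For such $n$, the bounded vector $(R_{n,j+1}-R_{n,j})_{0\le j\le n}$ has a mixed moment, of some order $r$, that differs under the two laws. Then $E_\theta T_n(K)^r-E_\eta T_n(K)^r$ is the required polynomial. $\hfill\Box$

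\section{Families with Parameter-Free Ranks}

Condition (iii) is a strong restriction on the family, whatever $g$ is. An increasing homeomorphism $\psi$ of $\mathbb R$ is called \emph{projective} if $\tan\psi(y)$ is a fractional linear function of $\tan y$. These maps form a three-dimensional group, and they satisfy $\psi(y+\pi)=\psi(y)+\pi$.

The argument below follows the classical proof that a web has a finite-dimensional symmetry group. A related classification for monotone binary operations is given in \cite{Luce}.

\begin{theorem}\label{class}
Let the assumptions and the equivalent statements of theorem \ref{main} hold, and let $F_\theta(x)$ be real analytic on $\Theta\times J$. Let $J_0$ be a component of the open set of $x\in J$ at which $F_\theta(x)$ is not constant in $\theta$. Then there is an increasing analytic bijection $\phi:J_0\to\mathbb R$ such that the maps $\phi\circ h\circ\phi^{-1}$, where $h$ runs over the quantile maps, are all affine or all projective. Moreover, at most three of the functions $\partial F_\theta/\partial\theta_i$ are linearly independent at any $\theta$.
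\end{theorem}

Thus, if $J_0=J$, the laws of $\phi(X)$ lie in one location-scale family or in one orbit of the projective group.

\medskip
\noindent\textbf{Proof.} Let $\mathcal L$ be the Lie algebra of analytic vector fields on $J$ generated by the fields $\xi_{\theta,e}$ of \eqref{xi}. Equation \eqref{inf} says that the field $(\xi(z_0),\ldots,\xi(z_d))$ is tangent to the graph $z_0=\varphi(z_1,\ldots,z_d)$. Tangency is preserved by brackets, so \eqref{inf} holds for all $\xi\in\mathcal L$.

Fix a point $x^\circ$ of the box, and let $\xi\in\mathcal L$ satisfy the $d+1$ linear conditions
\begin{equation*}
\xi(x_2^\circ)=\cdots=\xi(x_d^\circ)=0,\qquad \xi'(x_2^\circ)=0,\qquad \xi(\varphi(x^\circ))=0.
\end{equation*}
On the line $x_j=x_j^\circ$, $j\ge2$, equation \eqref{inf} and its derivative in $x_2$ become $\xi(\varphi)=\varphi_1\xi(x_1)$ and $\xi'(\varphi)\varphi_2=\varphi_{12}\xi(x_1)$. Hence
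\begin{equation*}
\xi'(\varphi)=\frac{\varphi_{12}}{\varphi_1\varphi_2}\,\xi(\varphi).
\end{equation*}
As $x_1$ varies, this is a linear differential equation for $\xi$ near $\varphi(x^\circ)$, with zero initial value. So $\xi$ vanishes there, and by analyticity everywhere. Thus $\dim\mathcal L\le d+1$.

We now use Lie's classification (\cite{Olver}, chapter 2). Near a point where not all its fields vanish, a Lie algebra of analytic fields on the line, of finite dimension $r$, is spanned by $\partial_y,\ldots,y^{r-1}\partial_y$ in a suitable coordinate $y$, and $r\le3$. Every point of $J_0$ is such a point, because $\Theta$ is connected. By \eqref{xi} this proves the last statement.

Two such coordinates are related by an affine map if $r\le2$, and by a fractional linear map if $r=3$. So one increasing coordinate can be continued along $J_0$. For $r=3$ it has values in the projective line, and we lift it through the tangent function. We obtain an increasing analytic coordinate $y=\phi(x)$ on $J_0$ in which $\mathcal L$ has one of the bases
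\begin{equation*}
\{\partial_y\},\qquad\{\partial_y,\ y\partial_y\},\qquad\{\partial_y,\ \cos2y\,\partial_y,\ \sin2y\,\partial_y\}.
\end{equation*}
On $\mathbb R$ these generate the translations, the increasing affine maps and the projective maps, respectively.

The quantile maps fix $J\setminus J_0$ at the endpoints of $J_0$, so they map $J_0$ onto itself. Along a smooth path $\theta(s)$, the maps $h_s=F_{\theta(s)}^{-1}\circ F_{\theta(0)}$ satisfy $\partial_sh_s=\xi_{\theta(s),\theta'(s)}\circ h_s$. Hence $\phi\circ h_s\circ\phi^{-1}$ is the restriction of an element of the corresponding group, and this element preserves $\phi(J_0)$. A finite endpoint of $\phi(J_0)$ would be fixed by all these elements. It would then be a zero of all the generators, and so of every field in $\mathcal L$. Since $\partial_y\in\mathcal L$, we conclude that $\phi(J_0)=\mathbb R$. $\hfill\Box$
\medskip

The assumption $d\ge2$ cannot be dropped. The function $2\min\{x,y\}$ commutes with every increasing $h$ such that $h(2x)=2h(x)$, and these maps give analytic families with any number of parameters.

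For the Pareto family of \cite{OJM} we have $\phi(x)=\ln\ln x$, and the quantile maps become translations. We now turn to families with both shape and scale.

\begin{example}\rm
Let $J=(0,\infty)$, let one of the parameters be a scale ranging over $(0,\infty)$, and suppose that theorem \ref{class} applies. Then $J_0=J$, and $\mathcal L$ contains the field $x\partial_x$, which has no zeros.

In the affine case this field must be a multiple of $\partial_y$. So $\phi$ is an affine function of $\ln x$, and every quantile map has the form $h(x)=bx^c$. In the projective case the map $\phi^{-1}(\phi+\pi)$ commutes with all quantile maps, including the scalings. So it is multiplication by some $\tau>1$, and $h(\tau x)=\tau h(x)$. In both cases, if $h(x)/x$ has a finite positive limit at $0$ or at $\infty$, then $h$ is linear.

For the gamma family, $-\ln(1-F_\theta(x))$ is asymptotically proportional to $x$ at $\infty$. For the inverse Gaussian family, $-\ln F_\theta(x)$ is asymptotically proportional to $1/x$ at $0$. For the Lomax family
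\begin{equation*}
F_\theta(x)=1-(1+x/\sigma)^{-\alpha},
\end{equation*}
which is the generalized Pareto family with positive shape, $F_\theta(x)$ is asymptotically proportional to $x$ at $0$. In each case the limit exists for every quantile map, while the map between two different shapes is not linear. Hence, for these three families, no $g$ satisfying (A1) and (A2) has parameter-free ranks, and corollary \ref{generic} applies to every such $g$. This remains true if the shape is restricted to an arbitrarily short open interval.
\end{example}

\section{Arbitrary Characterizations}

We now allow any measurable statistics, on any standard Borel space $\mathcal X$. Let $\mathcal P$ be a family of mutually equivalent laws on $\mathcal X$. We say that it \emph{contains no segment} if there are no two distinct laws all of whose mixtures belong to $\mathcal P$. Measurable functions $g_1,g_2:\mathcal X^m\to\mathbb R$ \emph{characterize} $\mathcal P$ if, among the laws equivalent to those of $\mathcal P$, the identity
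\begin{equation*}
g_1(X_1,\ldots,X_m)\overset{d}{=}g_2(X_1,\ldots,X_m)
\end{equation*}
holds exactly for the members of $\mathcal P$. Define a kernel of $r=2m$ arguments by
\begin{equation*}
\Upsilon(x,x')=\big({\rm I}\{g_a(x)\le g_b(x')\}\big)_{a,b\in\{1,2\}},\qquad x,x'\in\mathcal X^m.
\end{equation*}
The \emph{labelled ranks} of an i.i.d.\ sequence are the array of the values $\Upsilon(X_{i_1},\ldots,X_{i_r})$ over all tuples of distinct indices. By a \emph{transformation} we mean a Borel bijection between sets of full measure that preserves null sets in both directions. Transformations that agree almost everywhere are identified.

\begin{theorem}\label{general}
Let $g_1,g_2$ characterize a family $\mathcal P$ of mutually equivalent laws that contains no segment. The labelled ranks have the same distribution under all members of $\mathcal P$ if and only if $\mathcal P$ is one orbit of a group of transformations $h$ satisfying
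\begin{equation}\label{pres}
\Upsilon(h(x_1),\ldots,h(x_r))=\Upsilon(x_1,\ldots,x_r)\quad\mbox{almost everywhere.}
\end{equation}
\end{theorem}

Step 3 below is a version of the reconstruction argument of \cite{Vershik,BCL}. We include it for completeness.

\medskip
\noindent\textbf{Proof.} Sufficiency is immediate. Suppose that the labelled ranks have a common distribution under $\mathcal P$.

\medskip
\noindent\emph{Step 1.} Let $Q$ be an equivalent law under which the labelled ranks have this same distribution. We show that $Q\in\mathcal P$. Let $L_1,L_2$ be the distribution functions of $g_1,g_2$ under $Q$. As in \cite{Lehmann}, the integral $\int(L_1-L_2)^2d(L_1+L_2)$ is a linear combination of expectations of products of two entries of the array. So it equals its value under $\mathcal P$, which is zero. Then $L_1=L_2$ almost everywhere with respect to $L_1+L_2$, hence everywhere, and $Q\in\mathcal P$.

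\medskip
\noindent\emph{Step 2.} Fix $P\in\mathcal P$ and bounded functions $\omega_1,\omega_2,\ldots$ dense in $L^2(P^{r-1})$. Let $\mathcal S$ be the $\sigma$-field generated by the functions
\begin{equation*}
\tau_{ij}(x)=\int\Upsilon(y_1,\ldots,y_{i-1},x,y_i,\ldots,y_{r-1})\,\omega_j(y)\,dP^{r-1}(y).
\end{equation*}
We claim that $\mathcal S$ is the whole Borel $\sigma$-field up to null sets. Conditional expectation given $\mathcal S$ in the $i$-th argument does not change $\Upsilon$, because it changes none of the $\tau_{ij}$. So $\Upsilon$ equals an $\mathcal S^{\otimes r}$-measurable function almost everywhere. If the claim fails, there is a bounded $s\ne0$ with $E_P(s\mid\mathcal S)=0$. For small $|t|$, the laws $(1+ts)P$ are equivalent to $P$ and agree with it on $\mathcal S$. They give the array the same distribution, so by step 1 they form a segment in $\mathcal P$. This proves the claim.

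\medskip
\noindent\emph{Step 3.} For a sequence $y=(y_1,y_2,\ldots)$, let $\sigma_y(x)$ be the list of all values of $\Upsilon$ with $x$ in one position and distinctly indexed terms of $y$ in the others. Let $Y$ be an i.i.d.\ sequence from $P$. Apply the law of large numbers to disjoint blocks of $Y$, together with Fubini's theorem. For almost every value $y$ of $Y$, each $\tau_{ij}$ is then almost everywhere a limit of linear combinations of coordinates of $\sigma_y$. By step 2, $\sigma_y$ generates the Borel $\sigma$-field up to null sets, and so it is injective on a Borel set of full measure. We call such $y$ good.

For fixed $y$, let $\mu_{P,y}$ be the law of
\begin{equation*}
\big(\sigma_y(X_1),\ldots,\sigma_y(X_r),\Upsilon(X_1,\ldots,X_r)\big),
\end{equation*}
where the $X_i$ are independent with law $P$. Split an i.i.d.\ sequence into $Y$ and infinitely many disjoint $r$-tuples. The random measure $\mu_{P,Y}$ is almost surely the limit of the empirical laws over these tuples, so it is a fixed measurable function of the labelled ranks. Its distribution is therefore the same for all members of $\mathcal P$.

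Given $P,P'\in\mathcal P$, we can thus find good sequences $y,y'$ with $\mu_{P,y}=\mu_{P',y'}$. Put $h=\sigma_{y'}^{-1}\circ\sigma_y$. Injective Borel maps have Borel images and inverses, so $h$ is a Borel bijection between sets of full measure. If the $X_i'$ are independent with law $P'$, then
\begin{equation*}
\big(h(X_1),\ldots,h(X_r),\Upsilon(X_1,\ldots,X_r)\big)\overset{d}{=}\big(X'_1,\ldots,X'_r,\Upsilon(X'_1,\ldots,X'_r)\big).
\end{equation*}
So $h$ carries $P$ to $P'$, preserves null sets, and satisfies \eqref{pres}.

\medskip
\noindent\emph{Step 4.} The transformations satisfying \eqref{pres} form a group. By step 1, each of them maps $\mathcal P$ into itself. By step 3, the group is transitive on $\mathcal P$. $\hfill\Box$

\begin{example}\rm
Gamma densities are linearly independent, and so are Lomax densities, so neither family contains a segment. We show that neither is an orbit. If a transformation maps the family onto itself and carries $P$ to $P'$, then the law of any $L=\ln(dQ/dP)$ under $P$, $Q\in\mathcal P$, is also the law of some $L'=\ln(dQ'/dP')$ under $P'$, $Q'\in\mathcal P$.

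In the gamma family let $P$ and $P'$ have shapes $a\ne1/2$ and $a'\ne a$. Let $Q$ have shape $a$ and a larger scale than $P$. Then $P\{L\le\inf L+t\}$ is of exact order $t^a$ as $t\to0$. A non-constant function $L'=b_0+b_1\ln x+b_2x$ is bounded below only if $b_1\le0<b_2$. The corresponding order is $t^{a'}$ when $b_1=0$ and $t^{1/2}$ when $b_1<0$. So $P$ cannot be carried to $P'$.

In the Lomax family, $L$ is bounded exactly when $Q$ has the same shape $\alpha$ as $P$. If their scales have ratio $\tau\ne1$, then $L$ is monotone with limits $-\ln\tau$ and $\alpha\ln\tau$. So the set $\{\alpha,1/\alpha\}$ is preserved, and again the action is not transitive.

Hence no equidistribution characterization of either two-parameter family has parameter-free labelled ranks, however irregular it is and however many observations it uses.
\end{example}

\begin{example}\rm
In the other direction, let $\mathcal P$ be a location family on $\mathbb R$ with a positive density whose characteristic function has no zeros. Take a Borel map $u:\mathbb R^2\to[0,1)$, injective off a null set, such that $g_2=u(X_2-X_1,X_3-X_1)$ is uniform under $\mathcal P$. Let $g_1$ be the fractional part of the sum of two copies of $g_2$ formed from disjoint triples.

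Under any equivalent law, $g_2$ has no atoms. If $g_1\overset{d}{=}g_2$, the Fourier coefficients of its law are $0$ or $1$, so $g_2$ is uniform. Then $(X_2-X_1,X_3-X_1)$ has its null distribution. By Kotlarski's theorem \cite{Kotlarski}, this joint law determines the law of $X_1$ up to a shift when its characteristic function has no zeros. So $g_1,g_2$ characterize $\mathcal P$, and the labelled ranks are parameter-free.
\end{example}

\section{Conclusion}

For smooth families on a fixed interval and statistics satisfying (A1) and (A2), the rank tests built from a characterization are parameter-free exactly when the statistic commutes with the quantile maps. Equality of the large deviation rates of the weighted integral statistics already forces this. Among analytic families, at most three parameters can be removed in this way, and the shape and scale of gamma, inverse Gaussian and Lomax families cannot be removed together. Without smoothness, parameter-free labelled ranks still force a transformation group, for families of equivalent laws containing no segment.

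We have not treated families whose support depends on the parameter. We have also not decided whether one particular statistic, such as the Kolmogorov type one, can be parameter-free for all sample sizes when the rank vector is not.

\end{document}
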